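# Tracking a moving plasma density reference with pellets: How far is one neuron from a schedule that knows the future?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokamak plasma can be fuelled with frozen pellets that are launched only at prescribed slots. Jansen, Petri, van Berkel and Heemels proved that a suitably tuned integrate-and-fire neuron regulates a first-order plasma model to an attainable constant reference, with ultimate error at most the pellet size $\alpha$. We extend their theorem to arbitrary continuous references and disturbances and to transport models of any order. We assume that the response to one pellet is smooth and nonincreasing, with a loss rate eventually between two positive constants, and that any further particle source is nonincreasing in the density.

For every threshold $\Delta$ and minimum slot spacing $T_c$, the peak error of the unchanged neuron is at most $C(E+\alpha+\Delta/T_c)$. Here $E$ is the peak error of any launch schedule, even one chosen with knowledge of the future, and $C$ depends only on the pellet response. For first-order plants with a bounded rate of error growth and $E\ge\alpha/2$, a bias of half a pellet improves the bound to $2E+\alpha/2$, plus a term that vanishes with $\Delta$. No deterministic causal controller improves either constant uniformly in $T_c$.

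## 1 Introduction

The fusion power of a tokamak depends on the plasma density, which must follow a planned trajectory without exceeding operational limits. A pellet injector is a coarse actuator for this task: it adds a whole pellet or nothing, it acts only at launch slots, and it cannot remove particles.

Jansen, Petri, van Berkel and Heemels [1], extending [2] and the neuron controller of [3], let an integrate-and-fire neuron choose the launches. Their main theorem concerns the model $\dot n_e=-n_e/\tau$ with a constant reference $r>\alpha$, identical pellets and slots of period $T_c$. If $T_c\le\tau\ln\frac r{r-\alpha}$ and the threshold lies below an explicit limit, then $\limsup|r-n_e|\le\alpha$. Time-varying references and more realistic operating conditions are left open there. Two obstacles arise.

- *Saturation.* A moving reference may rise faster than the injector can supply, or fall faster than particles leave. No controller then has an absolute error bound, so the error must be compared with what was achievable.
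- *Memory.* With radial transport or wall recycling, the measured density is not a state. Two fuelling histories can give nearly equal densities now and very different ones later.

Other work on spiking control treats the emulation of a given linear feedback [4], nonlinear plants [5], spikes of variable amplitude [6], and model-based greedy spiking on a clock [7]. These are stabilization results. We know of none that compares a slot-constrained neuron with the best schedule for an arbitrary reference.

This paper makes that comparison, in the manner of competitive analysis [8]. Under Assumption 1 below, Theorem 1 bounds the neuron's error by that of any other fuelling plan, with constants independent of the reference, the pellet size and the actuator speed. Theorem 2 gives the best possible constants for first-order plants. Proposition 2 contains [1, Theorem 1], with its whole threshold range, and extends it to references whose fuel demand stays within the injector's capacity.

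The main tool is a maximum principle for convolution with a nonincreasing kernel (Lemma 1). Its log-convex case is classical in substance. It rests on Kaluza's sign argument [9], it is a form of the complete maximum principle [10], and it parallels the stability argument for error diffusion [11]. General transport kernels lack this sign structure. For them we combine a one-sided comparison with Doeblin's minorization idea [12].

Section 2 fixes notation, and Sections 3 and 4 describe the plant and the controller. Section 5 states the main theorem. Section 6 compares the neuron with all causal controllers, Section 7 adds a preparation time, and Section 8 concludes. The proofs are in the appendices.

## 2 Preliminaries

All jumps occur at prescribed times, so we use ordinary rather than hybrid time. Signals are right-continuous, and $x(t^-)$ denotes a left limit. We write $a_+:=\max(0,a)$ and call $\|x\|:=\sup_{t\ge0}|x(t)|$ the peak value of $x$. A positive function $h$ is log-convex if $\ln h$ is convex. In that case $h(v+w)/h(v)$ is nondecreasing in $v$ for each $w\ge0$.

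## 3 Model for plasma density with transport and pellet injection

Let $t_0=0$ and let $t_1<t_2<\cdots$ be the launch slots. The pellet available at $t_k$ has size $\alpha_k$. A *launch schedule* is a sequence $u_k\in\{0,\alpha_k\}$, $k\ge1$. It produces the density

$$
n_e(t)=g(t)+\int_0^t h(t-s)f(s,n_e(s))\,ds+\sum_{k\ge1:\,t_k\le t}u_k\,h(t-t_k).\tag{1}
$$

Here $h$ is the response to a unit pellet, $g$ collects the initial condition and additive disturbances, and $f$ is a further nonlinear source or loss. The error with respect to a reference $r(t)$ is $x:=r-n_e$.

**Assumption 1.**

(a) The response $h$ is $C^1$, positive and nonincreasing on $[0,\infty)$, with $h(0)=1$. With $q:=-\dot h$, the loss rate $\lambda:=q/h$ satisfies $0<\liminf_{t\to\infty}\lambda(t)\le\limsup_{t\to\infty}\lambda(t)<\infty$.

(b) The functions $r,g,f$ are continuous, and $f(t,n)$ is nonincreasing and uniformly Lipschitz in $n$.

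(c) There are $T_c,\alpha>0$ with $t_k-t_{k-1}\ge T_c$ and $0\le\alpha_k\le\alpha$ for all $k\ge1$.

Item (c) permits irregular slots, injector outages and broken pellets. Item (a) covers the following plants.

- *First-order plants.* For $h(t)=e^{-t/\tau}$ and $g=n_e(0)h$, the flow is $\dot n_e=-n_e/\tau+f(t,n_e)$. The model of [1] has $f=0$.
- *Wall recycling.* Add reservoirs $\dot w_i=a_in_e-b_iw_i$ with $a_i,b_i>0$, and subtract $\sum_i\dot w_i$ from $\dot n_e$. The matrix of the linear part is Hurwitz and diagonally similar to a symmetric matrix. Hence $h$ is a positive combination of decaying exponentials, and is log-convex.
- *Compartmental transport.* Let $\dot z=Az$, where $A$ is Hurwitz, has nonnegative off-diagonal entries, and $\ell^\top:=-\mathbf 1^\top A\ge0$. Measure the total inventory, so that $h(t)=\mathbf 1^\top e^{At}b$ for any deposition profile $b\ge0$ with $\mathbf 1^\top b=1$. Then $0\le\lambda\le\max_i\ell_i$. Moreover, $\int_0^\infty\ell^\top e^{At}dt=\mathbf 1^\top$, and the zero pattern of $e^{At}$ is the same for all $t>0$. Thus $\ell^\top e^A$ has positive entries, and its smallest entry bounds $\lambda(t)$ from below for $t\ge1$.

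## 4 Neuromorphic controller

The controller has a threshold $\Delta>0$, a bias $\beta\ge0$ and one state $\xi$, with $\xi(0)=0$. Between slots,

$$
\dot\xi=(x-\beta)_+ .\tag{2}
$$

At slot $t_k$,

$$
(u_k,\xi(t_k))=\begin{cases}(\alpha_k,\,0)&\text{if }\xi(t_k^-)\ge\Delta,\\ (0,\,\xi(t_k^-))&\text{otherwise.}\end{cases}\tag{3}
$$

For $\beta=0$ this is the controller of [1]. A bias amounts to giving that controller the reference $r-\beta$. The neuron uses no knowledge of $h$, $f$, $g$, the individual pellet sizes or the future reference.

## 5 Model and analysis of the closed loop

### 5.1 Benchmark and transport constants

A *dosing plan* is any sequence $u_k^*\in[0,\alpha_k]$. We denote its density in (1) by $n_e^*$ and its error by $x^*:=r-n_e^*$. A plan may use fractions of pellets and may depend on the entire future. In particular, every launch schedule is a dosing plan.

**Proposition 1.** *Under Assumption 1 the following hold.*

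*(i) Every dosing plan, and the closed loop (1)–(3), has a unique solution on $[0,\infty)$, without Zeno behaviour.*

*(ii) There is $T_h>0$ such that*

$$
\varepsilon:=\int_0^{T_h}\chi(v)\,dv\in(0,1),\qquad\text{where }\ \chi(v):=\inf_{m\ge0}\frac{q(m+v)}{h(m)} .\tag{4}
$$

The proof is in Appendix A. Fix such a $T_h$, choose $\mu>0$ with $c:=(1-\varepsilon)e^{2\mu T_h}<1$, and set

$$
\kappa:=\frac{e^{\mu T_h}}{1-c}\left(1+\frac{2c}{h(T_h)}\right).\tag{5}
$$

If $h$ is log-convex, we may instead take

$$
\kappa:=1,\qquad\mu:=\inf_{t\ge0}\lambda(t)>0.\tag{6}
$$

In both cases, $\kappa\ge1$ and $\mu$ are chosen from $h$ alone.

### 5.2 Main analysis

**Theorem 1.** *Consider (1)–(3) under Assumption 1, with any $\Delta>0$ and $\beta\ge0$. For every dosing plan and all $t\ge0$,*

$$
|x(t)-x^*(t)|\le\kappa\Big(\rho+\sup_{0\le s\le t}e^{-\mu(t-s)}|x^*(s)|\Big),\tag{7}
$$

*where $\rho$ can be chosen in either of two ways.*

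*(i) Without further conditions, $\rho=4\alpha+\beta+\Delta/T_c$.*

*(ii) Suppose that, for some $\delta\ge0$ and $V>0$,*

$$
-\delta\le x(t)-x(s)\le V(t-s)\quad\text{whenever }t_{k-1}\le s\le t<t_k.\tag{8}
$$

*Then one can take*

$$
\rho=\max(\alpha-\beta+\delta,\ \beta+\zeta),\qquad\zeta:=\max\big(\sqrt{2V\Delta},\ 2\Delta/T_c\big),\tag{9}
$$

*and restrict the supremum in (7) to the times $t_k\le t$.*

*In particular,*

$$
\|x\|\le(1+\kappa)\|x^*\|+\kappa\rho,\qquad
\limsup_{t\to\infty}|x|\le(1+\kappa)\limsup_{t\to\infty}|x^*|+\kappa\rho .\tag{10}
$$

The proof is in Appendix B. Three quantities determine the estimate.

- **Achievable error ($x^*$).** This replaces the condition on the actuator speed in [1]. If the reference is temporarily unattainable, the effect of that episode fades at rate $\mu$.
- **Resolution ($\rho$).** With $\beta=\alpha/2$ and small $\delta$ and $\Delta$, it is close to half a pellet. If some dosing plan meets the reference exactly at the slots, then $|x(t_k)|\le\kappa\rho$ for all $k$.
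- **Transport ($\kappa$).** It equals one for first-order plants and wall recycling. It never depends on $T_c$. By contrast, for $f=0$ the bound $\alpha\sum_{j\ge0}h(jT_c)$ on the distance between two arbitrary plans diverges as $T_c\to0$.

With identical pellets, any schedule that launches at least once has peak error at least $\alpha/2$. Thus, for $\beta=0$ and $\Delta\le\alpha T_c$, the controller of [1] is within a factor $1+11\kappa$ of every such schedule.

Condition (8) can be checked from the data. If $f=0$ and $r-g$ has Lipschitz constant $V_0$, take for $\delta$ the largest fall of $r-g$ within one slot interval, and take

$$
V=V_0+\alpha\sup_t\sum_{k\ge1:\,t_k\le t}q(t-t_k).
$$

This is finite because $q$ decays exponentially, and it does not depend on $\Delta$. For bounded $f$, the upper inequality in (8) holds after adding $2\sup|f|$ to $V$.

As an example, let pellets enter a core compartment that drains through an edge compartment, so that $h(t)=(1+t/\tau)e^{-t/\tau}$. This response is not even convex. With $T_h=2\tau$ we obtain $\varepsilon=1-e^{-1}-e^{-2}$, and (5) gives $\kappa<7.1$ for small $\mu$. We do not claim that (5) is sharp.

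Specializing (7) does not reproduce the exact constants of [1]. The next result does, under weaker hypotheses than those of [1].

**Proposition 2.** *Under Assumption 1, let $h(t)=e^{-t/\tau}$, $g=n_e(0)h$, $t_k=kT_c$, $\alpha_k=\alpha$ and $\beta=0$. Suppose that $r$ is $C^1$ and that, for some $R>\alpha$ and all $t\ge0$,*

$$
0\le r(t)+\tau\dot r(t)-\tau f(t,n_e(t))\le R.\tag{11}
$$

*Let $T_c<\tau_d:=\tau\ln\frac R{R-\alpha}$ and*

$$
0<\Delta\le\bar\Delta:=R(\tau_d-T_c)-R\tau+(R-\alpha)\tau e^{T_c/\tau}.\tag{12}
$$

*Then $x(t)\le\alpha+e^{-t/\tau}x(0)_+$ for all $t\ge0$. The error follows the unfuelled trajectory until the first launch, and $x(t)>-\alpha$ from that launch on.*

The proof is in Appendix C. For constant $r=R$ and $f=0$, (12) is the threshold range of [1, Theorem 1], which is empty when $T_c=\tau_d$. The transient term here is smaller than the one in [1] by the factor $(r-\alpha)/r$.

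## 6 Comparing the neuron with other controllers

A *causal controller* is a deterministic rule that chooses $u_k\in\{0,\alpha_k\}$ from the values of $r$ and $n_e$ on $[0,t_k)$. It may know the plant exactly. This includes sigma-delta modulators and predictive controllers without reference preview.

### 6.1 Optimal constants

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Let $h(t)=e^{-t/\tau}$ and $\beta=\alpha/2$, and assume only the upper inequality in (8). If some dosing plan has $\|x^*\|\le E$, where $E\ge\alpha/2$, then the neuron achieves*

$$
\|x\|\le2E+\tfrac\alpha2+\zeta .\tag{13}
$$

*(ii) Let $h$ be any response satisfying Assumption 1, with $f=0$, $t_k=kT_c$ and $\alpha_k=\alpha$. Let $N\ge1$ be odd, $E=N\alpha/2$ and $\sigma>0$. There are two references, each followed with peak error at most $E$ by some launch schedule, such that every causal controller has*

$$
\|x\|\ge E+\big(E+\tfrac\alpha2\big)\,h\big((N-1)T_c+\sigma\big)\tag{14}
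$$

*for one of them. For both references, $r-g$ is Lipschitz and falls at rate at most $2E\max(1/\sigma,\sup q)$.*

The proof is in Appendix D. As $T_c,\sigma\to0$, the right side of (14) tends to $2E+\alpha/2$. Hence no causal controller has a guarantee $c_1E+c_2\alpha$, uniform in $T_c$, with $c_1<2$, or with $c_1=2$ and $c_2<1/2$.

The same limit is optimal for every log-convex response. Indeed, (10) with $\beta=\alpha/2$ gives $\|x\|\le2E+\alpha/2+\max(\delta,\zeta)$. For the references in (ii), $\delta\to0$ if also $T_c/\sigma\to0$.

For a first-order plant with identical pellets, the biased neuron satisfies $\|x\|\le3\|x^*\|+\zeta$ against every launch schedule. If $\|x^*\|\ge\alpha/2$, this follows from (13). Otherwise neither that schedule nor the neuron ever launches. Taking $N=1$ and $\sigma\to0$ in (14) shows that the factor $3$ is optimal for each fixed $T_c$.

**Remark 1.** The proofs of Theorems 1 and 2(i) use the reset only through $\xi(t_k)\in[0,\Delta)$. They therefore also cover the sigma-delta variant of [1] that reduces $\xi$ modulo $\Delta$ at a launch.

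### 6.2 Dependence on the transport

The dependence of $\kappa$ on $h$ cannot be removed by choosing another controller.

**Proposition 3.** *Let $f=g=0$, $t_k=kT_c$ and $\alpha_k=\alpha$. For each integer $N\ge1$ there are a response $h$ satisfying Assumption 1 and two Lipschitz references with the following properties. Each reference is followed with peak error at most $4\alpha$ by some launch schedule. Every causal controller has peak error at least $(N/2-1)\alpha$ for one of them.*

The proof, in Appendix E, uses a plant in which nearly all particles stay for the same time.

## 7 Pellet preparation time and flight delay

Let $\alpha_k=\alpha$. Call a slot *blocked* if it comes less than $T_{\rm prep}$ after the preceding launch. The neuron integrates through blocked slots and applies (3) at the others.

A dosing plan is *admissible* if its doses at the slots of any interval $[t,t+T_{\rm prep})$ sum to at most $\alpha$. Every launch schedule that respects the preparation time is admissible. For the neuron and the plan alike, let the dose of slot $k$ enter (1) at time $t_k+\vartheta_k$, with $0\le\vartheta_k\le\vartheta$.

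**Proposition 4.** *In this setting and under Assumption 1, (7) and (10) hold for every admissible dosing plan, with*

$$
\rho=4\big(2+\lceil\vartheta/T_c\rceil\big)\alpha+\beta+\Delta/T_c .
$$

The proof is in Appendix F. The constants $\kappa$ and $\mu$ are unchanged.

## 8 Conclusion

Under Assumption 1, the neuron of [1] follows any continuous reference with an error bounded by a fixed multiple of the best achievable error plus the resolution $\rho$. For first-order plants, a bias of half a pellet and a small threshold bring it arbitrarily close to the best guarantee that causal control can give uniformly in the slot period.

The analysis needs a nonincreasing pellet response, which suits a volume-averaged measurement. It does not cover local measurements whose response first rises. The optimal constant for responses that are not log-convex remains open.

## Appendix A. Proof of Proposition 1

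(i) Given the past, (1) is on each slot interval a Volterra equation with bounded kernel and uniformly Lipschitz nonlinearity. Picard iteration gives a unique continuous solution there. In closed loop, (2) and (3) then determine the next dose. Since $t_k\ge kT_c$, these intervals cover $[0,\infty)$.

(ii) The continuous function $\lambda$ is bounded by some $\Lambda$, and $\lambda\ge\lambda_0>0$ on some interval $[v_0,\infty)$. For $v\ge v_0$,

$$
\frac{q(m+v)}{h(m)}=\lambda(m+v)\frac{h(m+v)}{h(m)}\ge\lambda_0e^{-\Lambda v}.
$$

Thus $\varepsilon>0$ for any $T_h>v_0$. Taking $m=0$ gives $\varepsilon\le1-h(T_h)<1$. ∎

## Appendix B. Proof of Theorem 1

We call a term $e\,h(t-s)\mathbf 1_{t\ge s}$ an *impulse* of size $e$ at time $s$.

**Lemma 1.** *Let $0\le s_1<s_2<\cdots$ be locally finite, let $e_i\in\mathbb R$, let $\varphi$ be measurable and locally bounded, and put*

$$
d(t)=\sum_{s_i\le t}e_i\,h(t-s_i)+\int_0^th(t-s)\varphi(s)\,ds.\tag{B.1}
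$$

*Let $B>0$ be such that $e^{\mu t}B(t)$ is nondecreasing. Suppose that:*

- *$d(s)\le B(s)$ whenever $s$ carries a positive impulse or $\varphi(s)>0$;*
- *$d(s)\ge-B(s)$ whenever $s$ carries a negative impulse or $\varphi(s)<0$.*

*Then $|d(t)|\le\kappa B(t)$ for all $t\ge0$.*

*Proof.* We work on a fixed interval $[0,\bar t]$.

**Reduction to impulses.** Partition $[0,\bar t]$ with mesh $w$, including the $s_i$ among the partition points. On each open cell where $\int\varphi\ne0$, pick a point at which $\varphi$ has the sign of this integral, and place an impulse of size $\int\varphi$ there. Then delete $\varphi$. This changes $d$ by at most

$$
\eta:=w\,(2+\bar t\sup q)\sup_{[0,\bar t]}|\varphi| .
$$

The new function satisfies the hypotheses with $B+\eta$. Since $\eta\to0$ as $w\to0$, it suffices to treat $\varphi=0$ with finitely many nonzero impulses.

**Log-convex responses, with constants (6).** Fix $i$ and $t\ge s_i$. Define $p_i,\dots,p_1$ successively by

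$$
\sum_{j=l}^ip_j\,h(s_j-s_l)=h(t-s_l),\qquad l=i,\dots,1.\tag{B.2}
$$

Then $p_i>0$. Suppose that $p_j\ge0$ for $j\ge l$. Log-convexity gives

$$
\frac{h(s_j-s_{l-1})}{h(s_j-s_l)}\le\frac{h(t-s_{l-1})}{h(t-s_l)}\qquad(l\le j\le i).
$$

Hence $\sum_{j\ge l}p_jh(s_j-s_{l-1})\le h(t-s_{l-1})$, which means $p_{l-1}\ge0$. So all $p_j$ are nonnegative.

Since $h(s_j-s_1)\ge e^{\mu(t-s_j)}h(t-s_1)$, equation (B.2) with $l=1$ gives $\sum_jp_je^{\mu(t-s_j)}\le1$. Multiplying (B.2) by $e_l$ and summing gives

$$
\sum_{l\le i}e_lh(t-s_l)=\sum_{j\le i}p_j\,d(s_j).
$$

If $|d(s_j)|\le B(s_j)$ for all $j\le i$, this expression has modulus at most $B(t)$. Thus $|d|\le B$ on $[s_i,s_{i+1})$, and $|d(s_{i+1}^-)|\le B(s_{i+1})$.

A positive impulse at $s_{i+1}$ preserves the lower bound, and the upper bound holds there by hypothesis. Negative impulses are symmetric. Induction, starting from $d=0$ before $s_1$, proves $|d|\le B$.

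**General responses, with constants (5).** Set $B(t):=B(0)$ for $t<0$. For $t\le\bar t$ and $m\ge0$, define

$$
D(t):=\sum_{s_i\le t}e_i,\qquad Z(t,m):=\frac1{h(m)}\sum_{s_i\le t}e_i\,h(t+m-s_i),
$$

$$
Y(t,m):=D(t)-Z(t,m)=\int_0^\infty\frac{q(m+v)}{h(m)}D(t-v)\,dv .
$$

Thus $Z(t,0)=d(t)$, and all three functions vanish for $t<0$. Put

$$
\Omega(t):=\sup_{m,m'}|Y(t,m)-Y(t,m')|=\sup_{m,m'}|Z(t,m)-Z(t,m')|,\qquad K:=\sup_{t\le\bar t}\frac{\Omega(t)}{B(t)}.
$$

The number $K$ is finite, because $|Z|\le\sum_i|e_i|$ and $B\ge e^{-\mu\bar t}B(0)$.

*Step 1: bounding $Z$ by $K$.* By (4), $h(m+T_h)\le(1-\varepsilon)h(m)\le e^{-\mu T_h}h(m)$. Therefore $h(m+v)/h(m)\le e^{\mu T_h}e^{-\mu v}$ for all $m,v\ge0$.

If no positive impulse occurs up to $t$, then $Z(t,m)\le0$. Otherwise, let $s\le t$ be the time of the last one. Dropping the later, negative impulses gives

$$
Z(t,m)\le\frac{h(m+t-s)}{h(m)}\,Z(s,m+t-s).
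$$

By hypothesis, $Z(s,\cdot)\le d(s)+\Omega(s)\le(1+K)B(s)$. Also $e^{-\mu(t-s)}B(s)\le B(t)$. Together with the symmetric argument, this yields

$$
|Z(t,m)|\le e^{\mu T_h}(1+K)B(t).\tag{B.3}
$$

*Step 2: the range of $D$ over one window.* Fix $t$, and put $s:=t-T_h$ and $b:=e^{\mu T_h}B(t)$, so that $B\le b$ on $[s,t]$. Let $[I,S]$ be the smallest closed interval containing $D(s)$ and all $Y(s,m)$. By (B.3) and the definition of $K$,

$$
S-I=\max\Big(\Omega(s),\ \sup_m|Z(s,m)|\Big)\le e^{2\mu T_h}(1+K)B(t).\tag{B.4}
$$

For $t'\in[s,t]$, splitting the integral for $Y$ gives

$$
Y(t',m)=\frac{h(m+t'-s)}{h(m)}Y(s,m+t'-s)+\int_0^{t'-s}\frac{q(m+v)}{h(m)}D(t'-v)\,dv.\tag{B.5}
$$

The weights in (B.5) are nonnegative and have total mass one.

Let $X:=\max_{[s,t]}D-S$. If $X>0$, the maximum is first reached at a positive impulse $t'\in(s,t]$. There $d(t')\le b$, so

$$
S+X=d(t')+Y(t',0)\le b+S+\big(1-h(t'-s)\big)X .
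$$

Hence $X\le b/h(T_h)$. By symmetry, $D$ stays on $[s,t]$ in the interval

$$
J:=\big[I-b/h(T_h),\ S+b/h(T_h)\big].
$$

*Step 3: contraction.* Take $t'=t$ in (B.5). For every $m$, the weight under the integral is at least $\chi(v)$. So $Y(t,m)$ equals the common term $\int_0^{T_h}\chi(v)D(t-v)\,dv$ plus $1-\varepsilon$ times a point of $J$. With (B.4),

$$
\Omega(t)\le(1-\varepsilon)\Big(S-I+\frac{2b}{h(T_h)}\Big)\le c\Big(1+K+\frac2{h(T_h)}\Big)B(t).
$$

Dividing by $B(t)$ and taking the supremum gives $(1-c)(1+K)\le1+2c/h(T_h)$. Now (B.3) with $m=0$ gives $|d|\le\kappa B$. ∎

**Difference between the neuron and the plan.** Put

$$
d:=n_e-n_e^*=x^*-x,\qquad M(t):=\sup_{0\le s\le t}e^{-\mu(t-s)}|x^*(s)| .
$$

For any constant $a>0$, the function $e^{\mu t}(a+M(t))$ is nondecreasing.

The difference $d$ has the form (B.1), with impulses $e_k=u_k-u_k^*$ at $t_k$ and $\varphi(s)=f(s,n_e(s))-f(s,n_e^*(s))$. By Assumption 1(b), $\varphi d\le0$. Moreover, $|e_k|\le\alpha$, with $e_k\ge0$ at a launch and $e_k\le0$ otherwise.

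Since $0\le\xi(t_{k-1})<\Delta$, the neuron has two properties.

- **(N1)** If it launches at $t_k$, then $x(s_k)>\beta$ for some $s_k\in(t_{k-1},t_k)$.
- **(N2)** If it does not, then $\int_{t_{k-1}}^{t_k}(x-\beta)_+\,ds<\Delta$. Hence $x(s_k)<\beta+\Delta/T_c$ for some $s_k\in(t_{k-1},t_k)$.

**Proof of (i).** In the expression for $d$, move each impulse from $t_k$ to $s_k$ and keep $\varphi$ fixed. Call the result $\tilde d$. The cumulative sum of the impulses changes by

$$
G:=\sum_ke_k\mathbf 1_{[s_k,t_k)},\qquad |G|\le\Gamma:=\alpha .
$$

Since $h(t)=1-\int_0^tq$ and $\int_0^\infty q=1$,

$$
|\tilde d(t)-d(t)|=\Big|G(t)-\int_0^tq(v)G(t-v)\,dv\Big|\le2\Gamma .\tag{B.6}
$$

At a moved positive impulse, (N1) gives $d(s_k)\le M(s_k)$. At a moved negative impulse, (N2) gives $d(s_k)\ge-M(s_k)-\beta-\Delta/T_c$. With (B.6) and $\varphi d\le0$, Lemma 1 applies to $\tilde d$ with

$$
B=2\Gamma+\beta+\Delta/T_c+M .
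$$

Since $\kappa\ge1$,

$$
|d|\le2\Gamma+\kappa B\le\kappa\big(4\Gamma+\beta+\Delta/T_c+M\big).\tag{B.7}
$$

**Proof of (ii).** At a launch, (N1) and (8) give $x(t_k)\ge\beta-\delta-\alpha\ge-\rho$.

At a slot without a launch, suppose that $y:=x(t_k)-\beta>0$. By (8), $x(t_k-v)-\beta\ge y-Vv$ for $0\le v\le T_c$. If $y\le VT_c$, then (N2) gives $y^2/(2V)<\Delta$. If $y>VT_c$, it gives $yT_c/2<\Delta$. Therefore

$$
x(t_k)\le\beta+\zeta\quad\text{at every slot without a launch.}\tag{B.8}
$$

This step uses only the upper inequality in (8).

It follows that $e_k>0$ implies $d(t_k)\le|x^*(t_k)|+\rho$, and $e_k<0$ implies $d(t_k)\ge-|x^*(t_k)|-\rho$. Lemma 1, with

$$
B(t)=\rho+\max_{t_k\le t}e^{-\mu(t-t_k)}|x^*(t_k)|,
$$

proves (ii). Only slots $k\ge1$ are needed here, with the maximum read as zero before $t_1$.

Finally, (10) follows from $M\le\|x^*\|$ and $\limsup M\le\limsup|x^*|$. ∎

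## Appendix C. Proof of Proposition 2

Between launches, (11) gives

$$
-x/\tau\le\dot x\le(R-x)/\tau .
$$

Let $y(v):=R(1-e^{-v/\tau})$. Then $\dot y=(R-y)/\tau$, $y(\tau_d)=\alpha$ and $\int_0^{\tau_d-T_c}y=\bar\Delta$.

Let $s$ be zero or a launch time, and let $t>s$ be such that $(s,t)$ contains no launch. We claim that

$$
x(t^-)\le\alpha+e^{-(t-s)/\tau}x(s)_+ .\tag{C.1}
$$

If $t-s\le\tau_d$, this follows from $x(t^-)\le y(t-s)+e^{-(t-s)/\tau}x(s)$.

Suppose instead that $t-s>\tau_d$ and $x(t^-)>\alpha$. The function $e^{v/\tau}\big(x(t-\tau_d+v)-y(v)\big)$ is nonincreasing on $[0,\tau_d)$ and has a positive limit at $\tau_d$. It is therefore positive, and so $\xi((t-T_c)^-)>\bar\Delta\ge\Delta$. The slot in $[t-T_c,t)$ then produces a launch, a contradiction. This proves (C.1).

Each launch subtracts $\alpha$. By induction, $x(s)_+\le e^{-s/\tau}x(0)_+$ at all launch times, and (C.1) gives the upper bound.

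Between launches, $e^{t/\tau}x(t)$ is nondecreasing. A launch requires $x>0$ at some time since the previous launch or the start, and hence immediately before the launch. Thus $x>-\alpha$ immediately afterwards, and this persists until the next launch.

The argument is unaffected if, as in [1], a launch is optional when $\xi=\Delta$. ∎

## Appendix D. Proof of Theorem 2

(i) Let $d=x^*-x$ as in Appendix B. Between slots, $\dot d=-d/\tau+\varphi$ with $\varphi d\le0$. So $|d|$ does not increase and $d$ does not change sign.

At a launch, (N1) gives $d(s_k)<E-\alpha/2$. Since $E-\alpha/2\ge0$, also $d(t_k^-)\le E-\alpha/2$, and hence

$$
d(t_k^-)\le d(t_k)\le E+\alpha/2 .
$$

At any other slot, (B.8) gives

$$
d(t_k^-)\ge d(t_k)\ge-E-\alpha/2-\zeta .
$$

Starting from $d(0)=0$, the difference therefore stays in $[-E-\alpha/2-\zeta,\ E+\alpha/2]$. This proves (13).

(ii) Let $P(t):=\alpha\sum_{1\le k\le N,\ t_k\le t}h(t-t_k)$ be the response to launching in exactly the first $N$ slots. On $[0,t_N]$, both references satisfy $r-g=\alpha t/(2T_c)$, which reaches $E$ at $t_N$. Since $0\le P(t)\le\alpha t/T_c$, both this schedule and the empty schedule have error at most $E$ in modulus there. The references continue as follows.

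- *Falling reference.* The function $r-g$ falls linearly to $-E$ during $[t_N,t_N+\sigma]$ and stays there. The empty schedule has peak error $E$.
- *Rising reference.* Put $\sigma':=\min(\sigma,T_c/2)$. The function $r-g-P$ rises linearly from $E-P(t_N)\in[-E,E]$ to $E$ during $[t_N,t_N+\sigma']$ and stays there. The schedule with $N$ launches has peak error $E$.

The bound on the rate of fall holds because $|\dot P|\le2E\sup q$ after $t_N$.

A causal controller makes the same first $N$ decisions for both references. Since $N$ is odd, it either launches in at least $(N+1)/2$ of these slots or skips at least $(N+1)/2$ of them. Put $h_*:=h((N-1)T_c+\sigma)$.

In the first case, the falling reference gives

$$
-x(t_N+\sigma)\ge E+\tfrac{N+1}2\alpha h_*,
$$

because later launches only add density. In the second case, the rising reference gives

$$
x(t_N+\sigma')\ge E+\tfrac{N+1}2\alpha h_*,
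$$

because no further slot has occurred. As $\frac{N+1}2\alpha=E+\frac\alpha2$, this proves (14). ∎

## Appendix E. Proof of Proposition 3

Scale so that $T_c=\alpha=1$. Let $h_0$ be $C^1$ and nonincreasing, equal to $1$ on $[0,2N-1]$ and to $0$ on $[2N,\infty)$. With response $h_0$, the density $n(k)$ of any schedule counts its launches in slots $k-2N+1,\dots,k$. Moreover, $n(t)\in[n(k)-1,n(k)]$ on $[k,k+1)$.

Let $u$ repeat $N$ launches followed by $N$ skips, and let $u'$ repeat $N$ launches followed by $N+1$ skips. At slot $k$, both densities lie in $[\min(k,N)-1,\ \min(k,N)]$.

Choose $L\ge2N$ with $L\equiv0\pmod{2N}$ and $L\equiv N\pmod{2N+1}$. In slots $L-N+1,\dots,L$, the schedule $u$ never launches and $u'$ always does. After slot $L$, change $u$ to skip every slot and $u'$ to use every slot. At time $L+N$ their densities are then $0$ and $2N$.

For each of the two schedules, define a reference by linear interpolation of the following values: $\min(k,N)$ for $0\le k\le L$, and that schedule's density for $k>L$. Each schedule follows its own reference within $3$.

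The references agree on $[0,L]$. A causal controller therefore makes the same number $j$ of launches in slots $L-N+1,\dots,L$ for both. Evaluated with $h_0$, its error at time $L+N$ has modulus at least $j$ for the first reference and at least $N-j$ for the second. One of these is at least $N/2$.

Finally, take $h:=(1-\eta)h_0+\eta e^{-t}$ with $\eta=1/(2N+2)$. This response satisfies Assumption 1(a), and it changes the density of every schedule by at most $1$. Applying the preceding count to the schedules that the controller produces for $h$ gives the bounds $4$ and $N/2-1$. ∎

## Appendix F. Proof of Proposition 4

The difference $d=x^*-x$ has the form (B.1), with impulses $e_k=u_k-u_k^*$ at times $t_k+\vartheta_k$. We move these impulses in three stages and bound the change $G$ in their cumulative sum.

1. Move each impulse to $t_k$. An interval $(t-\vartheta,t]$ contains at most $\lceil\vartheta/T_c\rceil$ slots, so the change is at most $\alpha\lceil\vartheta/T_c\rceil$.

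2. Move the impulse of each blocked slot to the launch that blocks it. The preparation intervals are disjoint, so admissibility bounds the change by $\alpha$. The merged impulse at each launch lies in $[0,\alpha]$.

3. Move each merged impulse to a time at which $x>\beta$, after the previous launch or the start. Such a time exists because $\xi$ rose from $0$ to at least $\Delta$. Move the impulse of each unblocked slot without a launch to a time given by (N2), which remains valid at these slots. The new times can be chosen distinct. Within each of the two families the displacement intervals are disjoint, and the families have opposite signs. So the change is at most $\alpha$.

Thus $|G|\le\Gamma:=(2+\lceil\vartheta/T_c\rceil)\alpha$. Every positive impulse now lies where $x>\beta$, and every negative one where $x<\beta+\Delta/T_c$. The derivation of (B.6) and (B.7) applies with this $\Gamma$ and gives the claim. ∎
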